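\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{rem}[prop]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dv}{div}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:} }
\def\QED{\hfill\hbox{\vrule width 5pt height 6pt depth 1.5pt}\medskip}

\title{Cutoff and the mean rotation time for a chain of Brownian rods in $\R^{n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the tethered bead-rod polymer with $K$ freely jointed unit rods in $\R^n$, for fixed $n\geq2$. The dynamics includes Fixman's drift and has no excluded volume or hydrodynamic interaction. We prove that its spectral gap and its logarithmic Sobolev constant are both equivalent to $n\pi^2/(8K^2)$. We then prove a total variation cutoff at time $\frac{4}{n\pi^2}K^2\log K$, with an error function profile, the straight configuration being asymptotically the worst starting point. For $n=2$ and a straight start, the mean time that the free end needs to turn once around the fixed end is $\frac{2}{\pi^2}K^2\log K+O(K^2)$.
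\end{abstract}

\section{Introduction}
Vakeroudis and Yor \cite{VY} proved a Central Limit Theorem for the sum of $K$ independent Brownian motions in the unit sphere $S_{n-1}$ issued from a common point, and described the limit process at large times. The question behind their work comes from \cite{VYH}. There $n=2$, the sum is the free end of an initially straight polymer made of $K$ rods, and one asks for the mean time that this end needs to turn once around a given point.

Independent rods give only a rough picture of a polymer, since the solvent acts on the beads and a rod cannot turn without moving them. We answer the question for the bead-rod dynamics (\ref{sde}) below, in which Brownian beads are held at distance one from their neighbours, one end is fixed, and Fixman's drift is included. The state space and the equilibrium law are those of \cite{VY}, but the constraint forces couple each rod to all the others. The relaxation of straight bead-rod chains has been studied by simulations and scaling arguments \cite{GH,Dim}. Put
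\begin{equation}\label{TK}
T_K=\frac{1}{2n\sin^2\frac{\pi}{4K+2}}=\frac{8K^2}{n\pi^2}+O(K),
\end{equation}
which is the relaxation time of the corresponding chain of harmonic springs \cite{Rouse}. For fixed $n\geq2$ and $K\to\infty$, we prove the following.
\begin{itemize}
\item The spectral gap and the logarithmic Sobolev constant are both $T_K^{-1}(1+O(K^{-1/2}))$ (Theorem \ref{thLS}).
\item At time $T_K(\frac12\log K+s)$, the total variation distance to equilibrium from the worst starting point tends to $\erf(\sqrt{n/8}\,b_*e^{-s})$. The constant $b_*>0$ is given by a nonlinear heat equation, and the straight chain attains this limit (Theorem \ref{thcut}).
\item For $n=2$ and a straight start, the time of the first full turn of the free end is $\frac12T_K\log K$, up to an error which is $O(T_K)$ in $L^1$ (Theorem \ref{thend}).
\end{itemize}
The first result, and the location and window of the cutoff, hold for every friction matrix that satisfies condition (\ref{hyp}).

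Let us compare with earlier work. For conservative systems of real spins, logarithmic Sobolev inequalities of order $K^{-2}$ are proved in \cite{GOVW,MO}, with unspecified constants. Cutoff is known for exclusion processes \cite{Lac,GJMM,HKS}, for the Gibbs sampler of convex gradient interfaces \cite{CLL}, where monotonicity and an explicit eigenfunction are used, and for non-negatively curved diffusions under the product condition \cite{Sal}. Further general criteria are given in \cite{Ped,PS}. For the bead-rod chain we know neither a monotone coupling nor an explicit slowest eigenfunction, and the curvature assumption fails already for $n=2$ (Remark \ref{remcurv}).

Our plan is that of Gon\c{c}alves, Jara, Marinho and Menezes \cite{GJMM}: we compare the law of the process with a moving product measure, by Yau's relative entropy method \cite{Yau}. To pass from a quadratic distance to an entropy bound we follow the idea of \cite{GOVW,Fat}. The new ingredient is Proposition \ref{key}. We write the logarithmic gradient of an arbitrary density as a random force along the chain, and we reveal the rods one at a time, as in the martingale method of \cite{LY}. By orthogonality of martingale increments, each rod is then almost in equilibrium with a predictable force. The constraint forces never have to be estimated.

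Section \ref{secmodel} presents the model, and Sections \ref{secLS} to \ref{secend} prove the three theorems. The Appendix contains the estimates on a single rod and the a priori bounds.

\section{A presentation of the bead-rod chain}\label{secmodel}
Let $K\geq3$, let $\Omega=(S_{n-1})^K$, and let $\nu_0$ be the uniform probability on $\Omega$. The rods $\theta\in\Omega$ determine the beads $X_0=0$, $X_j=\theta_1+\dots+\theta_j$. The vectors $X=(X_1,\dots,X_K)$ form the submanifold of $(\R^n)^K$ on which the functions $|X_k-X_{k-1}|$ equal $1$. Let $\Pi(X)$ be the orthogonal projection on its tangent space, and let $\Gamma(X)$ be the Gram matrix of the gradients of these $K$ functions. The bead-rod chain solves the Stratonovich equation
\begin{equation}\label{sde}
dX=\Pi(X)\circ dB-\tfrac14\,\Pi(X)\nabla\log\det\Gamma(X)\,dt ,
\end{equation}
where $B$ is a Brownian motion in $(\R^n)^K$. The first term alone gives Brownian motion on the submanifold. By the co-area formula, $\nu_0$ has a density proportional to $(\det\Gamma)^{-1/2}$ with respect to the Riemannian volume. Hence the second term, which is Fixman's drift \cite{Fix}, makes $\nu_0$ reversible. For a single rod, (\ref{sde}) is Stroock's equation \cite{Str}, used in \cite{VY}.

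It costs nothing to treat a more general process. For $u,v\in(\R^n)^K$ we write $\langle u,v\rangle=\sum_ku_k\cdot v_k$, $\|v\|^2=\langle v,v\rangle$ and $\|v\|_\infty=\max_k|v_k|$. Matrices of size $K\times K$ act on the index $k$. Let $G$ be a symmetric positive definite matrix, the friction matrix, and put $A=G^{-1}$, $\|v\|_G^2=\langle v,Gv\rangle$, $\|v\|_A^2=\langle v,Av\rangle$. Let $\grad$ be the gradient on $\Omega$ for the metric $\|\cdot\|_G$. We denote by $\Theta_t=(\Theta^{(1)}_t,\dots,\Theta_t^{(K)})$ the elliptic diffusion whose generator satisfies
\[
-\int\varphi\,\mathcal L\psi\,d\nu_0=\frac12\int\langle\grad\varphi,G\grad\psi\rangle\,d\nu_0 ,
\]
and by $P_t$ its semigroup. Scalar matrices $G$ give the independent motions of \cite{VY}. Multiplying $G$ by a constant changes the unit of time, so \emph{we normalize the largest eigenvalue of $G$ to be $n/2$}. We denote by $\phi\in\R^K$ a corresponding unit eigenvector, and we put $\phi\otimes x=(\phi_kx)_{k\leq K}$ for $x\in\R^n$. With $\eta=\max_kG_{kk}$, the normalization and the Cauchy--Schwarz inequality give
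\begin{equation}\label{norms}
\|v\|^2\leq\frac n2\|v\|_A^2,\qquad \|v\|_\infty^2\leq\eta\|v\|_A^2 .
\end{equation}

By \emph{the chain} we mean the case $G_{kl}=(K+1-\max(k,l))/T_K$. Then, with $v_{K+1}=0$,
\begin{equation}\label{chain}
\|v\|_G^2=\frac1{T_K}\sum_{j=1}^K|v_1+\dots+v_j|^2,\qquad \|v\|_A^2=T_K\sum_{k=1}^K|v_k-v_{k+1}|^2 .
\end{equation}
Thus $\Theta_t$ is the vector of rods of the solution of (\ref{sde}) at time $T_Kt$. The matrix $\frac n2A$ has the orthonormal eigenvectors and the eigenvalues
\begin{equation}\label{modes}
\phi^j_k=\frac{2\cos((k-\frac12)\alpha_j)}{\sqrt{2K+1}},\qquad \lambda_j=\frac{\sin^2(\alpha_j/2)}{\sin^2(\alpha_1/2)},\qquad \alpha_j=\frac{(2j-1)\pi}{2K+1},\quad 1\leq j\leq K,
\end{equation}
and we take $\phi=\phi^1$. Since $\eta=K/T_K$, the chain satisfies
\begin{equation}\label{hyp}
\eta\leq\kappa/K\quad\text{for a constant $\kappa$ independent of $K$.}
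\end{equation}
This condition also holds when both ends are free, or when the friction coefficients of the beads vary between two positive constants.

Call $V:\Omega\to(\R^n)^K$ a \emph{lift} of a smooth function $\varphi$ if $d\varphi(v)=\langle V,v\rangle$ for all tangent vectors $v$. Equivalently, $\sigma(\theta_k)V_k=\nabla_k\varphi$ for all $k$, where $\sigma(x)=Id-xx^{T}$ and $\nabla_k$ is the usual gradient on the $k$-th sphere. Every lift satisfies $\|\grad\varphi\|_G\leq\|V\|_A$, and $G\grad\varphi$ is a lift. For a probability $\mu=f\nu_0$ with $f$ smooth and positive, define
\begin{equation}\label{force}
F=G\grad\log f,\qquad I(\mu)=\int\|F\|_A^2\,d\mu,\qquad\text{so that}\qquad \nabla_k\log f=\sigma(\theta_k)F_k .
\end{equation}
For $t>0$ the law $\mu_t$ of $\Theta_t$ has such a density. If $V$ is any lift of $\varphi$ and $H(\cdot|\cdot)$ denotes relative entropy, the definition of $\mathcal L$ gives
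\begin{equation}\label{evol}
\frac{d}{dt}\int\varphi\,d\mu_t=-\frac12\int\langle V,AF\rangle\,d\mu_t,\qquad \frac{d}{dt}H(\mu_t|\nu_0)=-\frac12I(\mu_t).
\end{equation}

\begin{rem}\label{remcurv}
For $n=2$, $\Omega$ is a torus. By Bochner's argument, non-negative Bakry--\'Emery curvature on a torus forces the invariant measure to be proportional to the Riemannian volume. But $\det\Gamma$ equals $1$ for a straight chain and $2^{K-1}$ for a chain with right angles. So the curvature of the planar chain takes negative values.
\end{rem}

\section{The spectral gap and the logarithmic Sobolev constant}\label{secLS}
Let $\gamma$ be the spectral gap of $-\mathcal L$, and let $\rho$ be the largest constant such that $4\rho H(\mu|\nu_0)\leq I(\mu)$ for all $\mu$. In this section, constants depend only on $n$.

\begin{theo}\label{thLS}
For every $K$ and every normalized friction matrix,
\[
(1+C\sqrt\eta)^{-2}\leq\rho\leq\gamma\leq1 .
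\]
In particular, for the chain, $\rho$ and $\gamma$ are both $1+O(K^{-1/2})$.
\end{theo}

Let $\omega_0$ be the uniform probability on $S_{n-1}$. A rod pulled by a force $p\in\R^n$ has the equilibrium law $\omega_p(dx)=e^{p\cdot x-\Lambda(p)}\omega_0(dx)$, where $\Lambda(p)=\log\int e^{p\cdot x}\omega_0(dx)$. Its mean is $m(p)=\nabla\Lambda(p)=L(|p|)p/|p|$, with $L$ odd and increasing, and its covariance is $\chi(p)=\nabla^2\Lambda(p)$. For $n=3$, $L(r)=\coth r-1/r$. We use the following classical bounds (see Appendix \ref{aprod}):
\begin{gather}
0<\chi(p)\leq\frac1nId,\qquad 1-\frac nr\leq L(r)<\frac rn\quad(r>0),\label{chi}\\
|m(p)-m(h)-\chi(h)(p-h)|\leq C|p-h|^2,\qquad \Big|\chi(h)-\frac1nId\Big|\leq C|h|^2 .\label{taylor}
\end{gather}
The next Lemma is also proved in Appendix \ref{aprod}. What matters is that it is uniform in $p$.

\begin{lem}\label{rod}
Let $\mu=f\omega_0$ be a probability on $S_{n-1}$, with $f$ smooth and positive. Suppose that $\nabla\log f(x)=\sigma(x)(p+d(x))$ with $p\in\R^n$, and put $\delta^2=\int|d(x)|^2\mu(dx)$. \\
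a) $\left|\int x\,\mu(dx)-m(p)\right|\leq C\delta$. \\
b) If $h\in\R^n$ and $|h|\leq1$, then
\[
H(\mu|\omega_h)\leq\frac1{2n}\left(|p-h|+C\delta\right)^2,\qquad H(\mu|\omega_h)\leq C\,(m(p)-m(h))\cdot(p-h)+C\delta^2 .
\]
\end{lem}

For $h\in(\R^n)^K$, put $\nu_h=\bigotimes_k\omega_{h_k}$ and $m(h)=(m(h_k))_{k\leq K}$, and let $\chi(h)$ act on each coordinate by $\chi(h_k)$. Let $\mu$ and $F$ be as in (\ref{force}), let $E$ be the expectation under $\mu$, and let $\cF_k$ be generated by $\theta_1,\dots,\theta_k$. Define
\[
p_k=E[F_k|\cF_{k-1}],\qquad d_k=E[F_k|\cF_k]-p_k,\qquad r_k=E[\theta_k|\cF_{k-1}]-m(p_k).
\]
For a deterministic $h$, define also
\[
R=F-h,\qquad J=E\|R\|_A^2,\qquad M=\sum_kE\left[(m(p_k)-m(h_k))\cdot(p_k-h_k)\right]\geq0 .
\]

\begin{prop}\label{key}
a) We have
\[
\sum_kE|p_k-h_k|^2\leq\frac n2J,\qquad \max_kE|p_k-h_k|^2\leq\eta J,\qquad \sum_kE\left[|d_k|^2+|r_k|^2\right]\leq C\eta J .
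\]
b) If $\|h\|_\infty\leq1$, then
\[
H(\mu|\nu_h)\leq\frac14(1+C\sqrt\eta)^2J,\qquad H(\mu|\nu_h)\leq CM+C\eta J .
\]
\end{prop}

\pf{Proposition \ref{key}}
Since $p_k-h_k=E[R_k|\cF_{k-1}]$, the first two bounds follow from Jensen's inequality and (\ref{norms}). The vectors $\Delta^k=E[R|\cF_k]-E[R|\cF_{k-1}]$ of $(\R^n)^K$ are martingale increments, and $d_k$ is the $k$-th coordinate of $\Delta^k$. By (\ref{norms}) and orthogonality,
\[
\sum_kE|d_k|^2\leq\eta\sum_kE\|\Delta^k\|_A^2\leq\eta J .
\]
Let $f_k$ be the marginal density of $(\theta_1,\dots,\theta_k)$. The conditional law $\mu^k$ of $\theta_k$ given $\cF_{k-1}$ has density $f_k/f_{k-1}$. Differentiating under the integral and using (\ref{force}), we get
\[
\nabla_k\log(f_k/f_{k-1})=E[\nabla_k\log f|\cF_k]=\sigma(\theta_k)(p_k+d_k).
\]
So Lemma \ref{rod} applies to $\mu^k$, with $p=p_k$ and $\delta^2=\delta_k^2=E[|d_k|^2|\cF_{k-1}]$. It gives $|r_k|\leq C\delta_k$, which completes a). Next, $H(\mu|\nu_h)=\sum_kE[H(\mu^k|\omega_{h_k})]$. By Lemma \ref{rod} b) and Minkowski's inequality,
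\[
H(\mu|\nu_h)\leq\frac1{2n}\sum_kE\left[(|p_k-h_k|+C\delta_k)^2\right]\leq\frac1{2n}\left(\sqrt{nJ/2}+C\sqrt{\eta J}\right)^2 .
\]
Summing the second inequality of Lemma \ref{rod} b) gives the last bound. \QED

\pf{Theorem \ref{thLS}}
The lower bound is Proposition \ref{key} b) with $h=0$, and $\rho\leq\gamma$ follows by the usual linearization. Fix a unit vector $\ee\in\R^n$. The function $\langle\phi\otimes\ee,\theta\rangle$ has variance $1/n$ under $\nu_0$. It has the lift $\phi\otimes\ee$, so its Dirichlet form is at most $\frac12\|\phi\otimes\ee\|_A^2=1/n$. Hence $\gamma\leq1$. \QED

\section{Cutoff and its profile}\label{seccut}
From now on we assume (\ref{hyp}), and constants may depend on $n$ and $\kappa$. Put
\[
t_K=\frac12\log K,\qquad D_K(t)=\sup_{\theta\in\Omega}\|P_t(\theta,\cdot)-\nu_0\|_{TV}.
\]
We compare $\mu_t$ with $\nu_{h(t)}$, where
\begin{equation}\label{flow}
\frac d{dt}m(h)=\chi(h)\dot h=-\frac12Ah .
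\end{equation}
For the chain, (\ref{flow}) describes beads joined by nonlinear springs with force law $m^{-1}$. For a straight start, its continuous version is
\begin{equation}\label{pde}
\partial_tL(g)=\frac4{n\pi^2}\partial_x^2g\quad(0<x<1),\qquad \partial_xg(t,0)=g(t,1)=0,\qquad L(g(0+,x))=1 .
\end{equation}
Appendix \ref{apstraight} shows that (\ref{pde}) has a unique weak solution, and that the following limit exists and is positive:
\begin{equation}\label{bstar}
b_*=\lim_{t\to\infty}e^t\int_0^1L(g(t,x))\sqrt2\cos\frac{\pi x}2\,dx .
\end{equation}

\begin{theo}\label{thcut}
Assume (\ref{hyp}). There are positive constants $c,C,t_1$ with the following properties. \\
a) For every $\theta\in\Omega$, if $\Theta_0=\theta$ and $h(0)=K\theta$, then
\begin{equation}\label{local}
H(\mu_t|\nu_{h(t)})\leq Ce^{-2t}\sqrt K\log K\qquad\text{for }t_1\leq t\leq\log K .
\end{equation}
b) There is a cutoff at time $t_K$, with a window of order one: for every $s\in\R$,
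\[
\erf(ce^{-s})\leq\liminf_{K\to\infty}D_K(t_K+s)\leq\limsup_{K\to\infty}D_K(t_K+s)\leq\erf(Ce^{-s}).
\]
c) For the chain and every $s\in\R$,
\[
\lim_{K\to\infty}D_K(t_K+s)=\erf\left(\sqrt{n/8}\;b_*e^{-s}\right).
\]
The distance to equilibrium of the chain started from $(\ee,\dots,\ee)$ has the same limit.
\end{theo}

By a) and Pinsker's inequality, the $K$ rods are asymptotically independent in total variation at time $(\frac14+\varepsilon)\log K$, well before they are uniform. We need two Propositions, which are proved in Appendices \ref{apflow} and \ref{apstraight}. For a solution of (\ref{flow}), put
\[
b(t)=\frac{e^t}{\sqrt K}\sum_k\phi_k\,m(h_k(t))\in\R^n .
\]

\begin{prop}\label{apriori}
For every initial law $\mu_0$ and every $h(0)$, the solution of (\ref{flow}) is global and: \\
a) $H(\mu_t|\nu_0)+\int_t^\infty\left(I(\mu_s)+\|h(s)\|_A^2\right)ds\leq CK\log(2+1/t)$ for $t>0$. \\
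b) $\|h(t)\|+\|\dot h(t)\|+\sqrt K\|h(t)\|_\infty\leq C\sqrt Ke^{-t}$ for $t\geq2$. \\
c) $b(t)$ has a limit $b$, with $|b|\leq C$ and $|b(t)-b|\leq Ce^{-2t}$ for $t\geq2$. For some $h(0)$ with $\|h(0)\|_\infty\leq1$, we have $|b|\geq c>0$.
\end{prop}

\begin{prop}\label{straight}
Consider the chain. \\
a) Every solution of (\ref{flow}) satisfies $\|h(t)-n\sqrt Ke^{-t}\phi\otimes b\|\leq C\sqrt Ke^{-3t}$ for $t\geq2$. \\
b) The solution with $h_k(0)=K\ee$ for all $k$ has the form $h_k=g_k\ee$ with $g_k\geq0$. For it, $\ee\cdot b(t)$ decreases to a limit $b_K$. Every solution with $\|h(0)\|_\infty\leq K$ satisfies $|b|\leq b_K$. \\
c) $b_K\geq c>0$, and $b_K\to b_*$ as $K\to\infty$.
\end{prop}

\pf{Theorem \ref{thcut}}
We use the notation of Proposition \ref{key} with $\mu=\mu_t$ and $h=h(t)$. Put
\[
H(t)=H(\mu_t|\nu_{h(t)}),\qquad W(t)=E\|\theta-m(h(t))\|_G^2 .
\]
We prove (\ref{local}) under the sole assumption that $W(0)$ is bounded by a constant. In the setting of a), (\ref{chi}) gives $W(0)\leq n^3/(2K)$. If instead $\mu_0=\nu_{h(0)}$, then $W(0)\leq\sum_kG_{kk}\leq\kappa$.

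\medskip\noindent\emph{Step 1: entropy production.} For later use, let $h$ be any $C^1$ curve, and put $w=\chi(h)\dot h+\frac12Ah$. The constant vector $h$ is a lift of $\log(d\nu_h/d\nu_0)$. So (\ref{evol}) gives
\begin{align*}
\dot H&=-\frac12E\langle R,AF\rangle-\langle\dot h,E\theta-m(h)\rangle
=-\frac12J-\frac12\langle Ah,ER\rangle-\langle\dot h,E\theta-m(h)\rangle\\
&=-\frac12J-\langle w,ER\rangle-\sum_k\dot h_k\cdot E\left[r_k+m(p_k)-m(h_k)-\chi(h_k)(p_k-h_k)\right].
\end{align*}
By (\ref{taylor}), Proposition \ref{key} a) and $\sum_k|\dot h_k|\leq\sqrt K\|\dot h\|$,
\begin{equation}\label{prod}
\dot H\leq-\left(\frac12-\frac{C\|\dot h\|}{\sqrt K}\right)J+C\left(\|w\|+\frac{\|\dot h\|}{\sqrt K}\right)\sqrt J .
\end{equation}
Now let $h$ solve (\ref{flow}), so that $w=0$. We use Proposition \ref{apriori} b) and the inequality $e^{-t}\sqrt J\leq t^{-2}J+t^2e^{-2t}$. They give $\dot H\leq-(\frac12-Ct^{-2})J+Ct^2e^{-2t}$ for $t\geq2$. Fix a constant $t_0\geq2$ after which this bracket is positive and $\|h\|_\infty\leq1$, and put $t_1=t_0+1$. By Proposition \ref{key} b),
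\begin{equation}\label{decay}
\dot H\leq-\left(2-Ct^{-2}-CK^{-1/2}\right)H+Ct^2e^{-2t}\qquad(t\geq t_0).
\end{equation}

\noindent\emph{Step 2: the entropy at a bounded time.} The function $\|\theta-m(h)\|_G^2$ has the lift $2G(\theta-m(h))$. By (\ref{evol}) and (\ref{flow}),
\[
\dot W=-E\langle\theta-m(h),R\rangle=-M-\sum_kE[r_k\cdot(p_k-h_k)]-\sum_kE[\theta_k\cdot d_k].
\]
For the second equality we conditioned the $k$-th term on $\cF_k$ and then on $\cF_{k-1}$, and used $Ed_k=0$. The two expressions give, respectively,
\begin{equation}\label{Wdot}
\dot W\leq C\sqrt{KJ},\qquad \dot W\leq-M+CK^{-1/2}J+C\sqrt J .
\end{equation}
Proposition \ref{apriori} a) yields $\int_t^\infty J\leq CK\log(2+1/t)$. Applying the Cauchy--Schwarz inequality on each interval $[2^{-i-1}t,2^{-i}t]$ and summing, we get
\begin{equation}\label{dyadic}
\int_0^t\sqrt J\,ds\leq C\sqrt{Kt\log(2+1/t)} .
\end{equation}
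We integrate the first bound of (\ref{Wdot}) on $[0,1/K]$ and the second on $[1/K,t_1]$. This gives
\begin{equation}\label{Wbound}
\sup_{t\leq t_1}W(t)+\int_{1/K}^{t_1}M\,dt\leq C\sqrt K\log K .
\end{equation}
By the last bound of Proposition \ref{key}, $\int_{t_0}^{t_1}H\,dt\leq C\sqrt K\log K$. So $H\leq C\sqrt K\log K$ at some time in $[t_0,t_1]$. Integrating (\ref{decay}) from that time, we find $e^{2t}H(t)\leq C(\sqrt K\log K+t^3)$ for $t_1\leq t\leq\log K$. This proves (\ref{local}).

\medskip\noindent\emph{Step 3: total variation.} Suppose that $v\in(\R^n)^K$ satisfies $\|v\|_\infty\to0$ and $\|v\|\to x$ as $K\to\infty$. By Lindeberg's theorem, $\log(d\nu_v/d\nu_0)=\langle v,\theta\rangle-\sum_k\Lambda(v_k)$ converges under $\nu_0$ to the law $\mathcal N(-x^2/(2n),x^2/n)$. Hence
\[
\|\nu_v-\nu_0\|_{TV}=\int\Big(1-\frac{d\nu_v}{d\nu_0}\Big)^+d\nu_0\longrightarrow\erf\left(x/\sqrt{8n}\right).
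\]
Fix $s$. By Proposition \ref{apriori} b), $\|h(t_K+s)\|\leq Ce^{-s}$ and $\|h(t_K+s)\|_\infty\to0$. Using (\ref{local}) and Pinsker's inequality, and arguing along subsequences, we obtain
\begin{equation}\label{tv}
\|\mu_{t_K+s}-\nu_0\|_{TV}=\erf\left(\|h(t_K+s)\|/\sqrt{8n}\right)+o(1),
\end{equation}
uniformly over the initial conditions considered above. The upper bound in b) follows.

For the lower bound, take $h(0)$ as in the last assertion of Proposition \ref{apriori} c), and $\mu_0=\nu_{h(0)}$. Then $\|h\|\geq n\|m(h)\|\geq ne^{-s}|b(t_K+s)|$ at time $t_K+s$. By convexity, $D_K$ dominates the distance to equilibrium from any initial law. This proves b).

For the chain, Proposition \ref{straight} a) gives $\|h(t_K+s)\|=n|b|e^{-s}+o(1)$. By Proposition \ref{straight} b) and c), the largest value of $|b|$ over the starting points is $b_K$, it is attained at $(\ee,\dots,\ee)$, and it tends to $b_*$. So c) follows from (\ref{tv}). \QED

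\begin{rem}
The expression under the limit in (\ref{bstar}) starts from $2\sqrt2/\pi$. It would be constant for the linear law $L(r)=r/n$, and it decreases strictly because $L(r)<r/n$. Thus $b_*<2\sqrt2/\pi$: the nonlinearity leaves the leading order of the mixing time unchanged, and advances the cutoff by a positive multiple of $T_K$.
\end{rem}

\section{The free end and its mean rotation time}\label{secend}
We now consider the chain started from $(\ee,\dots,\ee)$, and its rescaled free end
\[
Z_t=\frac1{\sqrt K}\sum_{k=1}^K\Theta_t^{(k)} .
\]
For $n=2$, fix $\ell\geq0$. Following \cite{VYH}, let $\tau_K$ be the first time at which the continuous argument of $\ell\ee+\sqrt KZ_t$, started from $0$, reaches $\pm2\pi$. This is the time of the first turn of the free end around the point $-\ell\ee$.

The argument is well defined. Indeed, the map $\theta\mapsto\sum_k\theta_k$ is a submersion outside the collinear configurations, and these form finitely many circles. So each of its level sets lies in a union of submanifolds of codimension at least two, and is polar.

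\begin{theo}\label{thend}
Consider the chain started from $(\ee,\dots,\ee)$. \\
a) For every $n\geq2$, the process $(Z_{t_K+s})$ converges in law, uniformly for $s$ in compact subsets of $\R$, to
\[
\frac{2\sqrt2}{\pi}\,b_*e^{-s}\ee+U_s,\qquad U_s=\frac{2\sqrt2}\pi\sum_{j\geq1}\frac{(-1)^{j-1}}{2j-1}\,U^j_s .
\]
Here the $U^j$ are independent centered stationary Ornstein--Uhlenbeck processes in $\R^n$, with covariances $\frac1ne^{-(2j-1)^2|s-s'|}Id$. \\
b) For $n=2$ and fixed $\ell\geq0$, $\limsup_{K\to\infty}E|\tau_K-t_K|<\infty$. In the time scale of (\ref{sde}), the mean rotation time is therefore
\[
T_K\,E[\tau_K]=\frac2{\pi^2}K^2\log K+O(K^2).
\]
\end{theo}

\pf{Theorem \ref{thend}}
We take $K$ large, and we write $\mathbb P_\mu$ and $\mathbb E_\mu$ for the process with initial law $\mu$. For a non-negative functional $\Phi$ of the path, the entropy inequality reads
\begin{equation}\label{entineq}
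\mathbb E_\mu[\Phi]\leq H(\mu|\nu_0)+\log\mathbb E_{\nu_0}[e^\Phi].
\end{equation}
By Proposition \ref{apriori} a) and Theorem \ref{thLS},
\begin{equation}\label{enteq}
H(\mu_t|\nu_0)\leq CKe^{-2\rho(t-1)}\leq CKe^{-2t}\qquad(1\leq t\leq\log K).
\end{equation}
Put $Y^j_t=\sum_k\phi_k^j\Theta^{(k)}_t$. By (\ref{modes}), $Z=\sum_jc_jY^j$, where
\[
c_j=\frac{\sin(K\alpha_j)}{\sqrt{K(2K+1)}\,\sin(\alpha_j/2)},\qquad |c_j|\leq\frac Cj,\qquad \lim_{K\to\infty}c_j=\frac{2\sqrt2\,(-1)^{j-1}}{\pi(2j-1)} .
\]
Moreover $\lambda_j\leq(2j-1)^2$ and $\lambda_j\to(2j-1)^2$.

\medskip\noindent\emph{Step 1: regularity at equilibrium.} We use the decomposition of Lyons and Zheng \cite{LZ}. Under $\mathbb P_{\nu_0}$, the increment $\varphi(\Theta_t)-\varphi(\Theta_0)$ is half the difference of the Dynkin martingales of $\varphi$ for the process and for its reversal on $[0,t]$. Both brackets are at most $t\sup\|V\|_A^2$, for any lift $V$ of $\varphi$.

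For a coordinate of $\sum_{j\leq j_0}c_jY^j$, this bound is $\frac{2t}n\sum_{j\leq j_0}c_j^2\lambda_j\leq Ctj_0$. At a fixed time, Hoeffding's inequality shows that $\sum_{j>j_0}c_jY^j$ is sub-Gaussian, with variance parameter $C/j_0$. Taking $j_0=\lceil t^{-1/2}\rceil$, we get $\mathbb E_{\nu_0}\exp(c|Z_t-Z_0|^2/\sqrt t)\leq C$ for $0<t\leq1$. Let $N_t$ be the H\"older seminorm of $Z$ on $[t,t+1]$ with exponent $1/5$. Dyadic chaining gives
\begin{equation}\label{holder}
\mathbb E_{\nu_0}\left[\exp(cN_0^2)\right]\leq C .
\end{equation}

\noindent\emph{Step 2: proof of a).} Let $v=\sum_{j\leq j_0}\phi^j\otimes x_j$, with $j_0$ and the $x_j\in\R^n$ fixed. Put $v(t)=e^{-ntA/2}v$ and $\psi_v=d\nu_v/d\nu_0$. We apply (\ref{prod}) with $\mu_0=\nu_v$ and $h(t)=v(t)$. Here $\|\dot h\|=O(1)$ and $\|h\|_\infty=O(K^{-1/2})$, so that $\|w\|=O(1/K)$ by (\ref{taylor}). Therefore $\dot H\leq O(1/K)$, and $P_t\psi_v-\psi_{v(t)}\to0$ in $L^1(\nu_0)$. Both terms are bounded in every $L^q(\nu_0)$ with $q<\infty$, so the convergence holds in these spaces too.

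For two such vectors, $\psi_v\psi_{v'}=\psi_{v+v'}\exp(\langle v,v'\rangle/n+o(1))$, with a deterministic $o(1)$. By the Markov property and induction, for such vectors $v^1,\dots,v^l$ and times $0\leq s_1<\dots<s_l$,
\[
\mathbb E_{\nu_0}\Big[\prod_i\psi_{v^i}(\Theta_{s_i})\Big]=\exp\Big(\frac1n\sum_{i<i'}\langle v^i(s_{i'}-s_i),v^{i'}\rangle\Big)+o(1).
\]
These Laplace transforms show that the finite dimensional marginals of $(Y^j)_{j\leq j_0}$ converge to those of $(U^j)_{j\leq j_0}$, as in the Rouse model. Step 1 controls the remaining modes and gives tightness. Thus, under $\mathbb P_{\nu_0}$,
\begin{equation}\label{stat}
(Y_0^1,Z)\overset{(law)}{\longrightarrow}(U_0^1,U).
\end{equation}
Now fix $s_0\in\R$ and take $v=nb_*e^{-s_0}\phi\otimes\ee$. By (\ref{chi}), $H(\nu_h|\nu_v)\leq\|h-v\|^2/(2n)$. So (\ref{local}) and Proposition \ref{straight} give $\|\mu_{t_K+s_0}-\nu_v\|_{TV}\to0$ for the straight start. The density of $\mathbb P_{\nu_v}$ with respect to $\mathbb P_{\nu_0}$ is proportional to $\exp(nb_*e^{-s_0}\ee\cdot Y_0^1)$, and it is bounded in $L^2$. In the Gaussian limit (\ref{stat}), this weight shifts $U_s$ by $\frac{2\sqrt2}\pi b_*e^{-s_0-s}\ee$ for $s\geq0$. Since $s_0$ is arbitrary, a) follows.

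\medskip\noindent\emph{Step 3: the turn is not late.} Let $n=2$. Let $\tau'$ be the first time at which the oscillation of the argument reaches $4\pi$. The process $U$ has full support in $C([0,1],\R^2)$, since $U^1$ has full support and is independent of the other terms. The non-vanishing paths whose argument oscillates by more than $4\pi$ form a non-empty open set. So (\ref{stat}) gives $\mathbb P_{\nu_0}(\tau'\leq1)\geq2c_0>0$ for large $K$.

The operator $Qf(\theta)=\mathbb E_\theta[f(\Theta_1);\tau'>1]$ is a contraction of $L^2(\nu_0)$, and $\int Q1\,d\nu_0\leq1-2c_0$. Since $\gamma\geq1/2$, we have
\[
\|P_uQP_u\|\leq1-2c_0+2e^{-u/2}\leq1-c_0
\]
for a large constant $u$. Hence $\mathbb P_{\nu_0}(\tau'>j(2u+1))\leq(1-c_0)^j$ for all $j$, and $\mathbb E_{\nu_0}[e^{c\tau'}]\leq C$. An argument that stays in $(-2\pi,2\pi)$ cannot oscillate by $4\pi$. By the Markov property, (\ref{entineq}) and (\ref{enteq}),
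\[
E(\tau_K-t_K)^+\leq\mathbb E_{\mu_{t_K}}[\tau']\leq C .
\]

\noindent\emph{Step 4: the turn is not early.} As long as $\ee\cdot Z>0$, the argument stays in $(-\pi/2,\pi/2)$. We therefore bound the probability that $\ee\cdot Z$ vanishes on $[i,i+1]$, for an integer $0\leq i\leq t_K$.

Put $z(t)=K^{-1/2}\sum_kL(g_k(t))$. Since $0<\phi_k\leq\sqrt{2/K}$, Proposition \ref{straight} gives $z(t)\geq b_K\sqrt{K/2}\,e^{-t}$. So $z\geq2x_i$ on $[i,i+1]$, where $x_i=c\sqrt Ke^{-i}$. We claim that, for $t\in[i,i+1]$,
\begin{equation}\label{fixed}
\mathbb P\left(|Z_t-z(t)\ee|>x_i\right)\leq C\varepsilon_i,\qquad \varepsilon_i=e^{-2(t_K-i)}+K^{-1/2}\log K .
\end{equation}
For $t\geq t_1$, Hoeffding's inequality under $\nu_{h(t)}$ and the entropy inequality give $E|Z_t-z(t)\ee|^2\leq C(1+H(t))$. The claim then follows from (\ref{local}). For $t\leq t_1$, the event in (\ref{fixed}) forces the last partial sum of the vectors $\Theta_t^{(k)}-m(h_k)$ to have norm at least $c'K$. These vectors have norm at most $2$. So a positive fraction of the partial sums have norm at least $c'K/2$, and $\|\Theta_t-m(h)\|_G^2\geq c''K$ by (\ref{chain}). The claim then follows from (\ref{Wbound}).

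Let $N'_i$ be the H\"older seminorm of $Z$ on $[i,i+1]$ with exponent $1/6$. By (\ref{entineq}) and (\ref{holder}), $E[N_t^2]\leq C(1+H(\mu_t|\nu_0))$. For $i\geq1$, (\ref{enteq}) gives $E[N'_i]\leq E[N_i]\leq Cx_i$. For $i=0$, we cut $(0,1]$ into the intervals $(2^{-l},2^{1-l}]$ and use Proposition \ref{apriori} a):
\[
E[N'_0]\leq\sum_{l\geq1}2^{-l/30}E[N_{2^{-l}}]\leq C\sum_{l\geq1}2^{-l/30}\sqrt{Kl}\leq Cx_0 .
\]
Take a grid in $[i,i+1]$ with mesh at most $\delta=\varepsilon_i^{6/7}$ and with at most $C/\delta$ points. If $\ee\cdot Z$ vanishes on $[i,i+1]$, then either the event in (\ref{fixed}) occurs at a grid point, or $N_i'\delta^{1/6}\geq x_i$. This has probability at most $C(\varepsilon_i/\delta+\delta^{1/6})\leq C\varepsilon_i^{1/7}$. Consequently
\[
E(t_K-\tau_K)^+\leq C\sum_{0\leq i\leq t_K}(t_K-i)\,\varepsilon_i^{1/7}\leq C .
\]
With Step 3 and (\ref{TK}), this proves b). \QED

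\begin{rem}
We do not prove that $\tau_K-t_K$ converges in law. The rotation time is not a continuous functional at paths that meet the origin, so this would require more than part a).
\end{rem}

\appendix
\section{Appendix}

\subsection{A single rod}\label{aprod}
The function $\Lambda$ is even, and $\chi(0)=Id/n$. The derivatives of $\Lambda$ of orders $3$ and $4$ are cumulants of a unit vector, hence bounded. This gives (\ref{taylor}).

For $r=|p|>0$, the eigenvalues of $\chi(p)$ are $L'(r)$ and, with multiplicity $n-1$, $L(r)/r$. Taking the trace gives $L'+(n-1)L/r=1-L^2$. Differentiating, we find
\[
\left(r^{n-1}(rL'-L)\right)'=-2r^nLL'<0 .
\]
So $L'<L/r$, and $L/r$ decreases from $1/n$. Also $1-L\leq1-L^2\leq n/r$. This proves (\ref{chi}).

For some $q>2$, the sphere satisfies the Sobolev inequality $\|u\|_q^2\leq\|u\|_2^2+C\|\nabla u\|_2^2$, with norms taken under $\omega_0$ (see \cite[Chapter 6]{BGL}). For a probability $\mu=f\omega_0$, Jensen's inequality gives $H(\mu|\omega_0)\leq\frac q{q-2}\log\|\sqrt f\|_q^2$. Hence
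\begin{equation}\label{ee}
H(\mu|\omega_0)\leq C\log\left(1+\int|\nabla\log f|^2d\mu\right).
\end{equation}

\pf{Lemma \ref{rod}}
Inequality (\ref{ee}) implies a logarithmic Sobolev inequality for $\omega_0$. Such an inequality survives a change of density bounded above and below (Holley--Stroock, see \cite[Chapter 5]{BGL}). Thus, for every fixed $r_0$,
\begin{equation}\label{HS}
H(\mu|\omega_p)\leq C(r_0)\,\delta^2\qquad\text{if }|p|\leq r_0 .
\end{equation}

a) For $|p|\leq1$, use (\ref{HS}) and Pinsker's inequality. Let now $p=r\ee$ with $r\geq1$. For a $C^1$ tangent field $\xi$, integration by parts gives
\[
\left|\int(\dv\xi+p\cdot\xi)\,d\mu\right|=\left|\int\xi(x)\cdot d(x)\,\mu(dx)\right|\leq\delta\sup|\xi| .
\]
For a unit vector $\ee'\perp\ee$, take the rotation field $\xi(x)=r^{-1}((\ee'\cdot x)\ee-(\ee\cdot x)\ee')$. Then $|\xi|\leq1$ and $\dv\xi+p\cdot\xi=\ee'\cdot x$.

For the direction $\ee$, let $\alpha\in[0,\pi]$ be the angle between $x$ and $\ee$, and put $u(\alpha)=e^{r\cos\alpha}\sin^{n-2}\alpha$. Take $\xi=\zeta(\alpha)\partial_\alpha$, where
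\[
\zeta(\alpha)=\frac1{u(\alpha)}\int_0^\alpha(\cos\beta-L(r))\,u(\beta)\,d\beta=-\frac1{u(\alpha)}\int_\alpha^\pi(\cos\beta-L(r))\,u(\beta)\,d\beta .
\]
This field is $C^1$ and vanishes at the poles, and $\dv\xi+p\cdot\xi=(u\zeta)'/u=\ee\cdot x-L(r)$. The function $u$ is unimodal, since $u'$ has the sign of $(n-2)\cos\alpha-r\sin^2\alpha$. Using the first formula before the mode and the second after it, we get $|\zeta|\leq2\pi$. This proves a).

b) By (\ref{ee}), $H(\mu|\omega_h)\leq2+C\log(1+2|p|^2)+C\delta^2$. By (\ref{chi}), $|m(h)|\leq1/2$ and $L(r)\to1$ as $r\to\infty$. So we can fix $r_0$ such that, for $|p|>r_0$,
\[
H(\mu|\omega_h)\leq|p|+C\delta^2,\qquad |p|\leq\frac{|p-h|^2}{2n},\qquad |p|\leq4\,(m(p)-m(h))\cdot(p-h).
\]
Both bounds follow in this range. For $|p|\leq r_0$, write
\[
H(\mu|\omega_h)=H(\mu|\omega_p)+H(\omega_p|\omega_h)+(p-h)\cdot\left(\int x\,\mu(dx)-m(p)\right).
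\]
By (\ref{chi}), $H(\omega_p|\omega_h)=\Lambda(h)-\Lambda(p)-m(p)\cdot(h-p)\leq|p-h|^2/(2n)$. With (\ref{HS}) and a), this gives the first bound. The second follows from the first, because $\chi$ is bounded below on bounded sets. \QED

\subsection{The a priori bounds}\label{apflow}
\pf{Proposition \ref{apriori}}
Put $a=\|h\|_A^2/K$ and $q=\langle\dot h,\chi(h)\dot h\rangle/K$. By (\ref{flow}) and (\ref{chi}),
\begin{equation}\label{adot}
\dot a=-4q=-\frac1K\langle Ah,\chi(h)^{-1}Ah\rangle\leq-\frac nK\|Ah\|^2\leq-2a .
\end{equation}
In particular the solution is global. By (\ref{norms}), $\|h\|^2\leq nKa/2$ and $\|h\|_\infty^2\leq\kappa a$.

a) Apply (\ref{ee}) to the conditional laws $\mu^k$ in the proof of Proposition \ref{key}. Jensen's inequality and (\ref{norms}) give $H(\mu|\nu_0)\leq C_0K\log(1+nI(\mu)/(2K))$. By (\ref{evol}), $y=H(\mu_t|\nu_0)/(C_0K)$ satisfies $\dot y\leq-c(e^y-1)$. Hence $1-e^{-y(t)}\leq e^{-ct}$, and $y(t)\leq C\log(2+1/t)$. Also $\int_t^\infty I(\mu_s)\,ds\leq2H(\mu_t|\nu_0)$. The same argument applies to $H(\nu_h|\nu_0)$, which is at most $C_0K\log(1+na/2)$ and has derivative $\langle h,\chi(h)\dot h\rangle=-Ka/2$.

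b) By a) and (\ref{adot}), $a(t)\leq\frac2t\int_{t/2}^ta$ is bounded for each fixed $t>0$, and $a(t)\leq Ce^{-2t}$ for $t\geq1$. This gives the bounds on $h$. It also gives $\chi(h_k)\geq c\,Id$, and so $\|\dot h\|^2\leq CKq$, for $t\geq1$. Differentiating (\ref{flow}), we obtain for $t\geq1$
\[
K\dot q=-\|\dot h\|_A^2-\Big\langle\dot h,\frac{d\chi(h)}{dt}\dot h\Big\rangle\leq-\|\dot h\|_A^2+C\sqrt\eta\,\|\dot h\|_A\,Kq\leq CKq^2 .
\]
Since $\int_1^\infty q\leq a(1)/4\leq C$, Gronwall's lemma gives $q(t)\leq Cq(s)$ for $1\leq s\leq t$. So $q(t)\leq C\int_{t-1}^tq\leq Ca(t-1)\leq Ce^{-2t}$ for $t\geq2$.

c) Since $A\phi=\frac2n\phi$,
\begin{equation}\label{bdot}
\dot b(t)=\frac{e^t}{\sqrt K}\sum_k\phi_k\left(m(h_k)-\frac{h_k}n\right).
\end{equation}
By (\ref{taylor}), $|m(h_k)-h_k/n|\leq C|h_k|^3$, so $|\dot b(t)|\leq Ce^ta(t)^{3/2}$. With $|b(2)|\leq e^2$, this gives the first assertion. Take now $h(0)=\varepsilon\sqrt K\phi\otimes\ee$. Then $a(t)\leq\frac2n\varepsilon^2e^{-2t}$ for all $t\geq0$, so that $b=\varepsilon\ee/n+O(\varepsilon^3)$. A small constant $\varepsilon$ gives the second assertion. \QED

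\subsection{The straight configuration}\label{apstraight}
Let $\mathcal V=\{u\in H^1(0,1):u(1)=0\}$, with norm $\|u'\|_{L^2}$. A weak solution of (\ref{pde}) is a function $g\in L^2_{loc}((0,\infty);\mathcal V)$, continuous on $(0,\infty)\times[0,1]$, such that $L(g(t))\to1$ in $L^1$ as $t\to0$ and
\begin{equation}\label{weak}
\frac d{dt}\int_0^1L(g)\,u\,dx=-\frac4{n\pi^2}\int_0^1\partial_xg\;u'\,dx\qquad(u\in\mathcal V).
\end{equation}
There is at most one weak solution, because two of them satisfy
\[
\frac d{dt}\|L(g)-L(\tilde g)\|_{\mathcal V'}^2=-\frac8{n\pi^2}\int_0^1(L(g)-L(\tilde g))(g-\tilde g)\,dx\leq0 .
\]

\pf{Proposition \ref{straight}}
a) Write (\ref{flow}) as $\dot h=-\frac n2Ah+(Id-n\chi(h))\dot h$. For $t\geq2$ the last term has norm at most $C\sqrt Ke^{-3t}$. By (\ref{modes}), $\lambda_j\geq4$ for $j\geq2$. So Duhamel's formula bounds the component of $h$ orthogonal to $\phi$ by $C\sqrt Ke^{-3t}$. For the other component,
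\[
K^{-1/2}\sum_k\phi_kh_k=ne^{-t}b(t)+O(e^{-3t})=ne^{-t}b+O(e^{-3t}).
\]

b) By uniqueness and symmetry, the straight solution has the form $g_k\ee$ with $g_k$ real. Let $h$ be any solution with $\|h(0)\|_\infty\leq K$, and put $u_k=|h_k|$. The off-diagonal entries of $A$ are non-positive and $L(u_k)=|m(h_k)|$. Hence $\frac d{dt}L(u_k)\leq-\frac12(Au)_k$ for almost every $t$. Put $v_k=u_k-g_k$. Since the column sums of $A$ are non-negative,
\[
\frac d{dt}\sum_k(L(u_k)-L(g_k))^+\leq-\frac12\sum_{k:\,v_k>0}(Av)_k\leq-\frac12\sum_k(Av^+)_k\leq0 .
\]
So $|h_k|\leq g_k$ at all times, and in particular $g_k\geq0$. As $\phi_k>0$, we get $|b|\leq b_K$. The monotonicity of $\ee\cdot b(t)$ follows from (\ref{bdot}) and (\ref{chi}).

c) The lower bound follows from b) and Proposition \ref{apriori} c). Let $g^K(t,\cdot)$ be the piecewise linear function equal to $g_k(t)$ at $x_k=(k-1)/K$, for $1\leq k\leq K+1$, with $g_{K+1}=0$. Fix $\delta>0$. By Appendix \ref{apflow}, $a(\delta)$ is bounded uniformly in $K$. By (\ref{chain}) and (\ref{adot}), $g^K$ is then bounded in $L^\infty([\delta,\infty);\mathcal V)$, and $\partial_tg^K$ is bounded in $L^2([\delta,\infty)\times[0,1])$. So the sequence $(g^K)$ is relatively compact for locally uniform convergence on $(0,\infty)\times[0,1]$. For smooth $u\in\mathcal V$,
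\[
\frac d{dt}\,\frac1K\sum_{k=1}^KL(g_k)u(x_k)=-\frac{T_K}{2K^2}\int_0^1\partial_xg^K\,u'\,dx .
\]
Hence every limit point $g$ satisfies (\ref{weak}).

It remains to check the initial condition. The derivative of $K^{-1/2}\sum_k\phi_kL(g_k)$ is at most $C\sqrt a$ in absolute value. As in (\ref{dyadic}), $\int_0^t\sqrt a\leq C\sqrt{t\log(2+1/t)}$. Moreover $L(K)\to1$, and $\sqrt K\phi_k-\sqrt2\cos(\pi x_k/2)\to0$ uniformly in $k$. Therefore
\[
\int_0^1(1-L(g(t,x)))\cos\frac{\pi x}2\,dx\leq C\sqrt{t\log(2+1/t)} .
\]
Since $0\leq1-L(g)\leq1$, this gives $L(g(t))\to1$ in $L^1$. So the whole sequence $g^K$ converges to the unique weak solution of (\ref{pde}).

For fixed $t>0$, $\ee\cdot b(t)$ thus converges to the expression under the limit in (\ref{bstar}). Finally, $|\ee\cdot b(t)-b_K|\leq Ce^{-2t}$ for $t\geq2$, uniformly in $K$. Hence the limit $b_*$ exists and $b_K\to b_*$. \QED

\begin{thebibliography}{99}
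\small
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\bibitem{CLL} P. Caputo, C. Labb\'e and H. Lacoin (2020). Spectral gap and cutoff phenomenon for the Gibbs sampler of $\nabla\varphi$ interfaces with convex potential. arXiv:2007.10108.
\bibitem{Dim} P. Dimitrakopoulos (2004). Stress and configuration relaxation of an initially straight flexible polymer. \emph{J. Fluid Mech.} 513, 265--286.
\bibitem{Fat} M. Fathi (2013). A two-scale approach to the hydrodynamic limit, part II: local Gibbs behavior. \emph{ALEA} 10.
\bibitem{Fix} M. Fixman (1978). Simulation of polymer dynamics. I. General theory. \emph{J. Chem. Phys.} 69, 1527--1537.
\bibitem{GJMM} P. Gon\c{c}alves, M. Jara, R. Marinho and O. Menezes (2021). Sharp convergence to equilibrium for the SSEP with reservoirs. arXiv:2110.06353.
\bibitem{GH} P. Grassia and E. J. Hinch (1996). Computer simulations of polymer chain relaxation via Brownian motion. \emph{J. Fluid Mech.} 308, 255--288.
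\bibitem{GOVW} N. Grunewald, F. Otto, C. Villani and M. G. Westdickenberg (2009). A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45, 302--351.
\bibitem{HKS} J. Hermon, G. Kozma and J. Salez (2026). Universality of cutoff for the Exclusion Process. arXiv:2609.31187.
\bibitem{Lac} H. Lacoin (2016). The cutoff profile for the simple exclusion process on the circle. \emph{Ann. Probab.} 44, 3399--3430.
\bibitem{LY} S. L. Lu and H.-T. Yau (1993). Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. \emph{Comm. Math. Phys.} 156, 399--433.
\bibitem{LZ} T. J. Lyons and W. A. Zheng (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158, 249--271.
\bibitem{MO} G. Menz and F. Otto (2013). Uniform logarithmic Sobolev inequalities for conservative spin systems with super-quadratic single-site potential. \emph{Ann. Probab.} 41, 2182--2224.
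\bibitem{Ped} F. Pedrotti (2026). Entropy-Wasserstein regularization, defective local concentration and a cutoff criterion beyond non-negative curvature. arXiv:2601.13259.
\bibitem{PS} F. Pedrotti and J. Salez (2026). The local product condition implies cutoff. arXiv:2607.05345.
\bibitem{Rouse} P. E. Rouse (1953). A theory of the linear viscoelastic properties of dilute solutions of coiling polymers. \emph{J. Chem. Phys.} 21, 1272--1280.
\bibitem{Sal} J. Salez (2025). Cutoff for non-negatively curved diffusions. arXiv:2501.01304.
\bibitem{Str} D. W. Stroock (1971). On the growth of stochastic integrals. \emph{Z. Wahrsch. Verw. Gebiete} 18, 340--344.
\bibitem{VY} S. Vakeroudis and M. Yor (2011). A Central Limit Theorem for a sequence of Brownian motions in the unit sphere in $\R^n$. arXiv preprint.
\bibitem{VYH} S. Vakeroudis, M. Yor and D. Holcman (2011). The Mean First Rotation Time of a planar polymer. arXiv:1101.1737.
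\bibitem{Yau} H.-T. Yau (1991). Relative entropy and hydrodynamics of Ginzburg--Landau models. \emph{Lett. Math. Phys.} 22, 63--80.
\end{thebibliography}

\end{document}
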